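\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\tilde x}
\newcommand{\hw}{\widehat w}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtcolorbox{methodbox}{breakable,colback=black!4,colframe=black!35,boxrule=0.5pt}

\title{Universal Approximation of Training Dynamics:\\
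The Critical Depth of Ghosts in Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of the training of a fully connected network is decided by
the part of its initialization that is invisible in the output. Our main
result is a universal approximation theorem for training dynamics, with the
exact depth at which it holds. Given a smooth parametric model, we construct
a depth-four network that represents the zero function and whose predictions
and tangent kernel evolve like those of the model, simultaneously for all data
streams of a given total size. This holds for all standard activations, with
every weight trained at one learning rate. On $\RR^m$, $m\ge2$, it fails at
depth three for each of these activations, whatever the widths, weights and
layerwise learning rates. For smooth activations with positive derivative we
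find the critical depth on every open input domain. It is three if the
activation changes sign and no two inputs satisfy $x\cdot x'=-1$, and four
otherwise. Thus $\tanh$ needs depth three on the open unit ball and depth four
on every larger concentric ball, while the sigmoid and ReLU always need depth
four. As consequences, a depth-four network can reproduce stochastic gradient
descent on any smooth architecture, and can carry out any continuous learning
rule in one gradient step.
\end{abstract}

\section{Introduction}

We pose an inverse problem for training, state its solution, and display the
two calculations from which the constructions arise.

\subsection{The Inverse Problem for Training and Scope}

For a vector $z$ write $\tilde z:=(z,-1)$. A fully connected network of depth
$L\ge2$ is
\begin{equation}\label{eq:net}
 z^0=x\in\RR^m,\qquad z^l=\sigma(A^l\tilde z^{\,l-1})\quad(1\le l<L),\qquad
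 f(x)=c\cdot z^{L-1}.
\end{equation}
It has $L-1$ hidden layers of arbitrary finite widths. We call it a
\emph{null network}, or a ghost, if $f$ vanishes on all of $\RR^m$.

\citet{Sonoda} solved the equation ``network $=f$'' at depth two and
continuous width, and described its infinite-dimensional null space. They
showed that this space can store functions, which a designed perturbation can
make visible. They left open how it interacts with a learning algorithm and
with the tangent kernel \citep[Sections~9--10]{Sonoda}.

Two networks that represent the same function need not train alike. We ask
for the full extent of this freedom, by prescribing a way of learning in place
of a function. Let $F(w,x)$ be a smooth model with parameter $w$, normalized by
$F(0,\cdot)=0$. It may be a kernel machine, a convolutional network or a
transformer. Is there a null network that responds to \emph{every} stream of
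training data as $F$ does?

We call depth $L$ \emph{universal} on $\Omega\subset\RR^m$ if the answer is yes
for every $F$, to any accuracy, on any compact subset of $\Omega$ and over any
finite training horizon. The accuracy concerns both the predictions and the
tangent kernel, which gives their rate of change.
Definitions~\ref{def:model}, \ref{def:act} and~\ref{def:univ} make this precise
and specify the standard activations. These include ReLU, the sigmoid, $\tanh$,
softplus, ELU, GELU and SiLU.

\begin{theorem}[Critical depth]\label{thm:main}
Let $\sigma$ be a standard activation, let $m\ge2$, and let
$\Omega\subset\RR^m$ be open and nonempty.
\begin{enumerate}
\item Every depth $L\ge4$ is universal on $\Omega$, even if all layers must
share one learning rate.
\item Depth two is not universal on $\Omega$.
\item Depth three is not universal on $\Omega$ if
\begin{enumerate}
\item[(a)] $\sigma$ is monotone and does not change sign, or
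\item[(b)] $1+x\cdot x'=0$ for some $x,x'\in\Omega$.
\end{enumerate}
\item If $\sigma'$ is positive and locally Lipschitz, and neither (a) nor (b)
holds, then depth three is universal on $\Omega$.
\end{enumerate}
In particular, the least universal depth on $\RR^m$ is four for every standard
activation.
\end{theorem}

Approximation of functions is already universal at depth two. For training
there is a further hierarchy, which no amount of width removes and which ends
at depth four. From that depth on, the null component alone can supply the
training behavior of any smooth model.

\subsection{Method for Prescribing the Dynamics}\label{sec:method}

Put $\Gamma(x,x'):=\tx\cdot\tx'=1+x\cdot x'$. The calculations below are
formal. They are justified in Theorems~\ref{thm:four} and~\ref{thm:three}.

\begin{methodbox}
\textbf{Depth four.}
Store $w$ in the preactivations of a few neurons of the second hidden layer.
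Let the third hidden layer compute $F(w,x)$ from $w$ and $x$. If the output is
far more sensitive to these preactivations than to anything else, training
moves only $w$, and moves it along $\nabla_wF$.

\medskip
\textbf{Depth three.}
The same plan would store $w$ in the first hidden layer. But an update made at
$x'$ changes a first-layer preactivation at $x$ in proportion to
$\Gamma(x,x')$, so different inputs would see different parameters. The output
weights $c$ are seen alike by all inputs, but they enter only linearly.

We therefore store $w$ twice. Suppose that $\Gamma$ has no zero, and factor
\[
 1/\Gamma(x,x')=\chi(x)\cdot\zeta(x').
\]
Let $y=U\tx$ be an array of first-layer preactivations. For a small $\alpha>0$
put
\[
 \hw:=\chi(x)\cdot y,\qquad v:=\hw+\alpha\,\zeta(x)\cdot y,\qquad
 M(c,U;x):=F(v,x)+(c-\hw)\cdot\nabla F(v,x).
\]
This model is affine in $c$. Where $c=\hw$, the terms containing $\chi$ cancel
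in the derivative with respect to $y$, and
\[
 \partial_cM=\nabla F(v,x),\qquad
 \partial_yM=\alpha\,\zeta(x)\otimes\nabla F(v,x).
\]
Train $c$ at rate $1$ and $U$ at rate $1/\alpha$. An update at $x'$ gives
\[
 \Delta\hw(x)=\Gamma(x,x')\,\bigl(\chi(x)\cdot\zeta(x')\bigr)\,\Delta c
 =\Delta c\qquad\text{for every }x.
\]
Hence $c=\hw$ persists under all data. Since $v=c+O(\alpha)$, the vector $c$
follows the parameter of $F$. The first layer keeps the features equal to the
current gradient of $F$, yet contributes only $O(\alpha)$ to the tangent
kernel.
\end{methodbox}

The relation $c=\hw$ need not be stable, and errors can grow at a rate that
depends on the size of the weights used to compute $\nabla F$. We must
therefore let the approximation error tend to zero while this size stays
bounded. A ridgelet-type reconstruction formula provides such approximations.

The second calculation uses features of both signs and divides by $\Gamma$.
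Conditions (a) and (b) of Theorem~\ref{thm:main} show that neither requirement
is an artifact of the method.

\subsection{Related Work and Context}

\subsubsection{Emulation of Learning Algorithms}
\citet{FinnLevine} proved that one gradient step on a sufficiently deep ReLU
network, with an additional trainable input, can approximate any continuous
learning rule. \citet{AbbeSandon} and \citet{AKMSS} proved that stochastic
gradient descent from a designed initialization can emulate every
polynomial-time learner; see also \citet{Welper}. In these constructions the
depth or the wiring depends on the algorithm or on the accuracy.

The idea of letting a few weights act as parameters, while the others stay
nearly fixed and compute, comes from this line of work. We use it at depth
four. To our knowledge, the depth-three construction, the obstruction (b) and
the determination of the critical depth are new. Unlike \citet{AbbeSandon} and
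\citet{AKMSS}, we do not bound the size of the network.

\subsubsection{Tangent Kernels and Invisible Parameters}
The tangent kernel is due to \citet{Jacot}, and its evolution was studied by
\citet{HuangYau}. Freezing weights by scaling is the mechanism of lazy training
\citep{Chizat}. \citet{Simon} realize prescribed dot-product kernels by
designing the activation. Here the activation is given, and the whole
data-dependent evolution of the kernel is prescribed.

\citet{GerBarak} and \citet{Wang} show that structure invisible in the output
can affect learning. Theorem~\ref{thm:main} determines when that effect is
unrestricted. We treat the data as controls, as in the theory of gradient
control systems \citep{Cortes}.

\subsection{Contributions and Organization}

Section~\ref{sec:abstract} defines a distance between the training dynamics of
two models. Section~\ref{sec:four} proves part~1 of Theorem~\ref{thm:main},
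Section~\ref{sec:three} proves part~4, and Section~\ref{sec:obs} proves parts~2
and~3. Section~\ref{sec:examples} lists the critical depths of familiar
activations. Section~\ref{sec:further} derives consequences for stochastic
gradient descent and meta-learning, and Section~\ref{sec:discussion} states the
limits of the results. Complete proofs are in the appendices.

\section{Abstract Models and Their Training Dynamics}\label{sec:abstract}

Throughout, $X\subset\RR^m$ is compact, $|\cdot|$ is the Euclidean or Frobenius
norm, and the gradient of a model is taken with respect to its parameter.

\subsection{Streams and the Distance Between Models}

A gradient step depends on the batch, the labels, the loss and the step size
only through a signed measure on the inputs. We therefore compare models under
all such measures.

\begin{definition}[Models, streams and targets]\label{def:model}
A \emph{model} on $X$ is a function $F:\RR^p\times X\to\RR$ with a gradient
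$\nabla F$. A \emph{stream of budget $T$} is a finite, possibly empty, sequence
$\mu=(\mu_1,\dots,\mu_k)$ of finitely supported signed measures on $X$ whose
total variations satisfy $\sum_t\|\mu_t\|\le T$. It produces the iterates
\begin{equation}\label{eq:update}
 w_0=0,\qquad w_t=w_{t-1}+\int_X\nabla F(w_{t-1},x)\dd\mu_t(x).
\end{equation}
Put $F_\mu(x):=F(w_k,x)$ and
$K^F_\mu(x,x'):=\nabla F(w_k,x)\cdot\nabla F(w_k,x')$. For two models, possibly
with different numbers of parameters, set
\[
 d_T(F,G):=\sup_\mu\bigl(\|F_\mu-G_\mu\|_\infty+\|K^F_\mu-K^G_\mu\|_\infty\bigr),
\]
where $\mu$ ranges over all streams of budget $T$. A \emph{target} is a model
such that $F$ and $\nabla F$ are continuous, $\nabla F$ is bounded and
Lipschitz in $w$ uniformly in $x$, and $F(0,\cdot)=0$.
\end{definition}

Initial segments of streams are streams, so $d_T$ controls entire trajectories.
It satisfies the triangle inequality. Any smooth model becomes a target after
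we subtract its initial function and cut it off outside a large ball in $w$.

\subsection{Stability and Density}

The next lemma allows us to disregard parameters with small gradient, however
many there are.

\begin{lemma}[Stability]\label{lem:stab}
Let $F$ and $\nabla F$ be continuous, with $\nabla F$ locally Lipschitz in $w$
uniformly in $x$. Suppose that all iterates of budget $T$ satisfy $|w_t|\le r$.
For every $\eps>0$ there is $\delta>0$ with the following property. If $G$ is a
model with parameter $(w,u)\in\RR^p\times\RR^q$, for any $q\ge0$, and
\[
 |G(w,u,x)-F(w,x)|+|\nabla_wG(w,u,x)-\nabla F(w,x)|+|\nabla_uG(w,u,x)|\le\delta
\]
for $|w|\le r+1$, $|u|\le1$ and $x\in X$, then $d_T(F,G)\le\eps$.

In particular, the targets that are trigonometric polynomials in $(w,x)$ are
$d_T$-dense among all targets.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stab}. The argument is the discrete Gronwall inequality.
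\end{proof}

\section{Neural-Network Specialization: Universality at Depth Four}
\label{sec:four}

We now regard a network as a model and carry out the first calculation of
Section~\ref{sec:method}.

\subsection{Activations and Learning Rates}

\begin{definition}[Standard activation]\label{def:act}
A Lipschitz, nonaffine function $\sigma:\RR\to\RR$ is \emph{standard} if
\begin{enumerate}
\item finitely many breakpoints divide $\RR$ into open intervals on each of
which $\sigma'$ is continuous and monotone;
\item $\sigma$ has a finite limit at each of $\pm\infty$ where $\sigma'$ tends
to zero.
\end{enumerate}
At a breakpoint, $\sigma'$ is assigned a fixed value between the one-sided
derivatives. Gradients of networks are computed by backpropagation with this
convention.
\end{definition}

The usual width scalings differ by layerwise multipliers and learning rates
\citep{YangHu}. To cover all of them, we allow one rate per layer.

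\begin{definition}[Universal depth]\label{def:univ}
A network \eqref{eq:net} with initial weights $A^1,\dots,A^{L-1},c$ and
learning rates $\eta_1,\dots,\eta_L>0$ is regarded as the model whose weights at
the parameter $w=(w^1,\dots,w^L)$ are $A^l+\sqrt{\eta_l}\,w^l$ and
$c+\sqrt{\eta_L}\,w^L$. Depth $L$ is \emph{universal} on $\Omega$ if, for every
compact $X\subset\Omega$, every target $F$ on $X$ and all $T,\eps>0$, some null
network $f$ of depth $L$ satisfies $d_T(f,F)\le\eps$.
\end{definition}

We call $w$ the \emph{normalized} parameter. In terms of the weights,
\eqref{eq:update} is the ordinary gradient step with rate $\eta_l$ in layer
$l$. Every weight and bias is trained, including those initialized at zero.

\subsection{The Universality Theorem}

The construction needs approximation of gradients in a form that tolerates
kinks of $\sigma$.

\begin{lemma}[Approximation with gradients]\label{lem:c1}
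Let $g$ be $C^1$ near a compact set $Z\subset\RR^d$, and let $\delta>0$. There
are finitely many triples $(c_j,a_j,b_j)$ and $\tau>0$ such that, for all
$z\in Z$ and all $|\tau_j|\le\tau$,
\[
 \Bigl|\sum_jc_j\sigma(a_j\cdot z-b_j+\tau_j)-g(z)\Bigr|
 +\Bigl|\sum_jc_j\sigma'(a_j\cdot z-b_j+\tau_j)a_j-\nabla g(z)\Bigr|\le\delta.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:c1}. Mollification reduces the claim to a classical
density theorem.
\end{proof}

\begin{theorem}[Depth at least four]\label{thm:four}
Let $\sigma$ be standard and $L\ge4$. Let $h$ be a function represented by a
network of depth $L$, let $F$ be a target on $X$, and let $T,\eps>0$. There is a
network $f$ of depth $L$, with $\eta_1=\dots=\eta_L$, that initially equals $h$
on all of $\RR^m$ and satisfies $d_T(f,h+F)\le\eps$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:four}. A large number of constant neurons amplifies the
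effective learning rate of the neurons that store $w$.
\end{proof}

The case $h=0$ is part~1 of Theorem~\ref{thm:main}. The general case says that
the represented function and the way it learns can be chosen independently.

\section{Neural-Network Specialization: Universality at Depth Three}
\label{sec:three}

The second calculation requires approximations whose weights remain bounded as
the error tends to zero and the dimension grows. For an absolutely convergent
series $g(z)=\sum_kg_ke^{i\xi_k\cdot z}$ on $\RR^d$, put
\[
 \|g\|_*:=\sum_k|g_k|\,(1+\|\xi_k\|_1)^2.
\]
The weight is submultiplicative, so this is a Banach algebra norm.

\begin{lemma}[Approximation at bounded cost]\label{lem:cost}
Let $\sigma$ be standard and $R\ge1$. There is $C_R$, independent of $d$, such
that every real $g$ with $\|g\|_*<\infty$ is a uniform limit on $[-R,R]^d$ of
sums $\sum_jc_j\sigma(a_j\cdot z-b_j)$ with $\sum_j|c_j||a_j|\le C_R\|g\|_*$.
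\end{lemma}
\begin{proof}
See Appendix~\ref{app:cost}. As in \citet{Barron}, we treat one cosine at a
time. A one-dimensional reconstruction formula controls the inner weights.
\end{proof}

\begin{theorem}[Depth three]\label{thm:three}
Let $\sigma$ be a standard activation that changes sign, with $\sigma'$ positive
and locally Lipschitz. Suppose that $\Gamma$ has no zero on $X\times X$. Let $h$
be a function represented by a network of depth three, let $F$ be a target on
$X$, and let $T,\eps>0$. There is a network $f$ of depth three that initially
equals $h$ on all of $\RR^m$ and satisfies $d_T(f,h+F)\le\eps$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:three}. By Lemma~\ref{lem:cost}, a departure from
$c=\hw$ grows at a rate independent of the approximation error. That error can
then be chosen small enough to outweigh the growth.
\end{proof}

\section{Neural-Network Specialization: Obstructions Below Depth Four}
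\label{sec:obs}

The results of this section hold for all widths, initial weights and layerwise
learning rates. Each is witnessed by a target with a single parameter on a
finite set of inputs.

\subsection{Obstructions at Initialization}

\begin{proposition}[Depth two]\label{prop:two}
Let $\sigma$ be standard. Every nonempty open set contains a finite set $X$
carrying a linear target $F(w,x)=w\psi(x)$ such that $\inf_fd_0(f,F)>0$, where
$f$ ranges over networks of depth two.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:two}. A kernel close to rank one forces a single neuron
to be nearly proportional to $\psi$.
\end{proof}

The next statement limits how strongly two examples can interfere in a
depth-three network with an activation such as ReLU or the sigmoid.

\begin{proposition}[Bounded interference]\label{prop:sign}
Let $\sigma$ be standard, monotone and of one sign. The tangent kernel $K$ of
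every depth-three network satisfies
\begin{equation}\label{eq:interference}
 K(x,x')\ge-\frac{|\tx\cdot\tx'|}{|\tx|\,|\tx'|}\sqrt{K(x,x)K(x',x')}.
\end{equation}
If $\Gamma(x,x')=0$, then no step $\mu_t=r\delta_x$ with $r>0$, however large,
decreases the prediction at $x'$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sign}. The two upper layers contribute nonnegative terms.
\end{proof}

For $x\ne x'$ the fraction in \eqref{eq:interference} is less than one. The
target $w\psi$ with $\psi(x)=1$ and $\psi(x')=-1$ has $K(x,x')=-1$ and
$K(x,x)=K(x',x')=1$, so it cannot be approximated. This proves part~3(a) of
Theorem~\ref{thm:main}.

\subsection{An Obstruction Along the Trajectory}

For $\tanh$ there is no such sign constraint, and we must look at how the kernel
changes. We show that a depth-three network cannot switch on a feature shared by
two inputs, use it, and switch it off again, unless the first layer reaches
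those inputs or the feature has one of finitely many shapes.

\begin{theorem}[Orthogonal inputs]\label{thm:orth}
For every standard $\sigma$ there is a finite set $E_\sigma\subset(0,\infty)$
with the following property. Let $X=\{x_0,x_1,x_2\}$ consist of distinct points
with $\Gamma(x_0,x_1)=\Gamma(x_0,x_2)=0$. Let
$\rho\in(0,\infty)\setminus E_\sigma$, put $\beta(w):=\sin^2(\pi w/2)$, and
define
\[
 F(w,x_0)=w,\qquad F(w,x_1)=\beta(w),\qquad F(w,x_2)=\rho\beta(w).
\]
Then $\inf_fd_1(f,F)>0$, where $f$ ranges over networks of depth three. This
remains true if each network may restrict the streams to steps $\|\mu_t\|$ below
a positive threshold of its choice.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:orth}. An averaging argument selects one second-layer
neuron. At both $x_1$ and $x_2$, it must pass from one flat level of $\sigma$ to
another. There are finitely many such levels, which leaves finitely many
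possible ratios $\rho$.
\end{proof}

Suppose that $\Omega$ is open, $m\ge2$, and $\Gamma(x_0,x_1)=0$ for some
$x_0,x_1\in\Omega$. Then the hyperplane $\Gamma(x_0,\cdot)=0$ contains a second
point $x_2\in\Omega$. This proves part~3(b), and with the preceding results it
completes the proof of Theorem~\ref{thm:main}.

\section{Examples of Critical Depths: ReLU, Sigmoidal, and Gaussian Activations}
\label{sec:examples}

All activations in the table are standard. The entries are the least universal
depths for $m\ge2$.

\begin{center}
\begin{tabular}{lcc}
\toprule
Activation & $(0,1)^m$, or $\{|x|<R\}$ with $R\le1$
& $\RR^m$, or $\{|x|<R\}$ with $R>1$\\
\midrule
ReLU, softplus & 4 & 4\\
sigmoid, Gaussian CDF & 4 & 4\\
$\tanh$, erf, $\arctan$, ELU & 3 & 4\\
GELU, SiLU & 3 or 4 & 4\\
Gaussian, leaky ReLU & 3 or 4 & 4\\
\bottomrule
\end{tabular}
\end{center}

The sigmoid and $\tanh$ differ by affine changes of variable, and their networks
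represent the same functions at every depth. Their critical depths nevertheless
differ on the unit cube. Centering the activation strictly enlarges the set of
training dynamics available at depth three.

\section{Further Developments: Architectures and Learning Rules}
\label{sec:further}

In actual training the stream depends on the model's own predictions. A step of
size $\tau_t$ on a minibatch $B_t$ with loss $\ell$ corresponds to
\[
 \mu_t=-\frac{\tau_t}{|B_t|}\sum_{(x,y)\in B_t}\ell'(f_{t-1}(x),y)\,\delta_x,
\]
where $\ell'$ is the derivative in the first argument. Assume that
$\ell'(\cdot,y)$ is $\Lambda$-Lipschitz and $|\ell'(0,y)|\le\Lambda$. This
covers the logistic loss and the square loss with bounded labels.

\begin{corollary}[Reproducing another architecture]\label{cor:sgd}
Let $\sigma$ be standard, $F$ a target, $h\in C(X)$, and $\Lambda,\tau,\eps>0$.
There is one network of depth four, with a common learning rate, that has the
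following property. For every loss as above, every sequence of minibatches with
inputs in $X$, and all positive step sizes with $\sum_t\tau_t\le\tau$, training
the network and training $h+F$ give predictions within $\eps$ of each other, at
every step and every point of $X$. If $h=0$, the network can be taken null.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:sgd}. Only the Lipschitz constants of the target enter.
\end{proof}

Thus a fully connected ReLU network inherits any finite-horizon risk guarantee
for a smooth convolutional model with bounded iterates and a Lipschitz test
loss. This complements the separation of \citet{LiZhangArora}, which concerns
rotation-equivariant training, as obtained from a Gaussian initialization.

\begin{corollary}[Every continuous rule in one step]\label{cor:rule}
Let $\sigma$ be standard. Let $\mathcal D\subset(X\times\RR)^n$ be a compact
family of training sets, each with distinct inputs and nonzero labels. Let
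$\mathcal A:\mathcal D\to C(X)$ be continuous and independent of the order of
the examples. For every $\eps>0$ there is a null network of depth four such
that, for each $D\in\mathcal D$, one gradient step on
$\frac12\sum_i(f(x_i)-y_i)^2$ yields a function within $\eps$ of $\mathcal A(D)$
on $X$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:rule}. The step records enough moments to determine $D$.
\end{proof}

This gives the universality of \citet{FinnLevine} at fixed depth and without an
additional trainable input. For null ReLU networks on $\RR^m$ the depth is
optimal, by the second assertion of Proposition~\ref{prop:sign}, whose proof
also applies at depth two.

\section{Discussion}\label{sec:discussion}

\subsection{Predictions and Their Rates of Change}

The distance $d_T$ includes the tangent kernel. This strengthens the positive
results, and it is used in Proposition~\ref{prop:two}, in the application of
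\eqref{eq:interference}, and in Theorem~\ref{thm:orth}. For ReLU, softplus and
the sigmoid on $\RR^m$, the second assertion of Proposition~\ref{prop:sign}
shows that the critical depth is still four when only predictions are compared.
We do not know whether the same is true for $\tanh$.

\subsection{Scope and Remaining Cases}

The initializations are designed, the widths may be very large, and the horizon
is fixed in advance. Nothing is claimed about random initialization. The
depth-three construction uses different learning rates in different layers, and
its proof requires exponentially accurate approximations. We have not decided
whether one common rate suffices there. The entries ``3 or 4'' in
Section~\ref{sec:examples} are also open, because that construction needs a
$C^1$ inverse of $\sigma$.

\section{Conclusion}

From depth four on, the networks representing any one function already contain,
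up to an arbitrarily small error, the finite-horizon training dynamics of every
smooth model. Below depth four there are constraints on training that no choice
of ghost can remove. For smooth activations with positive derivative, the sign
of the activation and the presence of orthogonal augmented inputs decide exactly
whether such constraints remain at depth three.

\appendix

\section{Proofs of the Universality Results}

\subsection{Proof of the Stability Lemma}\label{app:stab}

Let $\Lambda$ be a Lipschitz constant of $\nabla F$ on $|w|\le r+1$. Let $w_t$
and $(w_t',u_t)$ be the iterates of $F$ and $G$ under the same stream. As long
as the latter stay in the stated region,
\[
 |w_t'-w_t|\le(1+\Lambda\|\mu_t\|)\,|w'_{t-1}-w_{t-1}|+\delta\|\mu_t\|,\qquad
 |u_t|\le|u_{t-1}|+\delta\|\mu_t\|.
\]
Hence $|w_t'-w_t|\le\delta Te^{\Lambda T}$ and $|u_t|\le\delta T$. For small
$\delta$, induction shows that the region is never left. The predictions and the
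kernels then differ by $O(\delta)$.

Now let $F$ be a target, so that we may take $r=T\sup|\nabla F|$. With a fine
partition of unity $(\pi_i)$ on $X$, the function $\sum_iF(w,x_i)\pi_i(x)$
approximates $F$ and $\nabla F$ uniformly for $|w|\le r+1$. Approximate each
$F(\cdot,x_i)$ in $C^1$ on this ball, and each $\pi_i$ uniformly, by
trigonometric polynomials. Subtract the value at $w=0$, which is small. The
first assertion applies to the result. \qed

\subsection{Proof of Approximation with Gradients}\label{app:c1}

We use the following case of \citet[Theorem~4.1]{Pinkus}. If $s\in C^1(\RR)$ is
not a polynomial, then finite sums $\sum_jc_js(a_j\cdot z-b_j)$ approximate
every function in $C^1(\RR^d)$, together with its gradient, uniformly on compact
sets.

Choose $\varphi\in C_c^\infty(\RR)$ so that $s=\sigma*\varphi$ is not affine.
Being Lipschitz, $s$ is not a polynomial. Extend $g$ by a cutoff and approximate
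it with the activation $s$. Then replace each $s(t)$ by
\[
 \tau\sum_{k\in\mathbb Z}\varphi(k\tau)\,\sigma(t-k\tau+\tau_k),
 \qquad|\tau_k|\le\tau.
\]
This differs from $s(t)$ by $O(\tau)$, locally uniformly in $t$ and uniformly in
the $\tau_k$. The same sum with $\sigma'$ in place of $\sigma$ differs from
$s'(t)$ by $O(\tau)$, because $\sigma'$ has bounded variation. Take $\tau$
small. \qed

\subsection{Proof of Universality at Depth Four}\label{app:four}

By Lemma~\ref{lem:stab} we may assume that $F$ is a trigonometric polynomial.
Put $r=T\sup|\nabla F|$ and fix $\delta>0$.

\emph{The network.} Choose $t_0$, not a breakpoint, with
$\sigma(t_0)\sigma'(t_0)\ne0$. Define
\[
 \iota_\kappa(t):=\frac{\sigma(t_0+\kappa t)-\sigma(t_0)}{\kappa\sigma'(t_0)}.
\]
As $\kappa\to0$, this tends to the identity in $C^1$ on bounded sets. It is
computed by one neuron, followed by an affine map that can be absorbed into the
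next hidden layer.

Let $G(w,x)$ be given by Lemma~\ref{lem:c1} for $F$, with accuracy $\delta$, on
the set where $|w|\le r+1$ and $\dist(x,X)\le1$. Its neurons are placed in layer
$L-1$. The coordinates of $x$ are carried through layers $1,\dots,L-2$ by copies
of $\iota_{\kappa'}$ and arrive as $\hat x$. Fix $\kappa'$ so small that
$|\hat x-x|\le1$ on $X$ and replacing $x$ by $\hat x$ changes $F$ and $\nabla F$
by at most $\delta$.

Let $n$ be large, let the common learning rate be $\eta=n^{-2}$, and put
$\kappa=\sqrt{\eta n}\,\sigma(t_0)$. Add $n$ \emph{constant neurons} to layer
$L-3$ and $p$ \emph{parameter neurons} to layer $L-2$. All of them start with
zero incoming weights and preactivation $t_0$. The $j$th argument of $G$ is read
from the $j$th parameter neuron through the affine map in $\iota_\kappa$.

The initial function is $G(0,\hat x)$. It is represented by a depth-$L$ network
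that does not depend on $n$. Add in parallel a fixed depth-$L$ network for
$h(x)-G(0,\hat x)$, with all cross-connections initialized at zero. The whole
network now equals $h$ on $\RR^m$. On $X$ we have $|G(0,\hat x)|\le2\delta$.

\emph{Coordinates.} Write the weights from the constant neurons to the $j$th
parameter neuron as
\[
 \sqrt\eta\,\bigl(w_j\,n^{-1/2}\mathbf 1+u^{(j)}\bigr),\qquad u^{(j)}\perp\mathbf 1.
\]
Collect the $u^{(j)}$ and all other normalized parameters into $u$. This is an
orthogonal change of coordinates. Let $|w|\le r+1$ and $|u|\le1$. The estimates
below are uniform on this region as $n\to\infty$, with everything else fixed.

\emph{Forward pass.} The output vector of the constant neurons is
$\sigma(t_0)\mathbf 1+O(\sqrt\eta)$ in Euclidean norm. The preactivation of the
$j$th parameter neuron is therefore
\[
 t_0+\kappa w_j+O(\sqrt\eta)=t_0+\kappa\bigl(w_j+O(n^{-1/2})\bigr),
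\]
so $G$ receives $w_j+o(1)$. The number of remaining neurons is fixed. Their
preactivations in layers up to $L-2$, and throughout the parallel network,
change by $O(\sqrt{\eta n})=o(1)$. The preactivations of $G$ are within $o(1)$ of
their values at $(w,\hat x)$. By Lemma~\ref{lem:c1}, the output is within
$4\delta+o(1)$ of $h(x)+F(w,x)$.

\emph{Backward pass.} By the same lemma, the gradient of the output with respect
to the preactivations of the parameter neurons is $\kappa^{-1}g$, where
$|g-\nabla F(w,x)|\le2\delta+o(1)$. The weights entering these neurons have norm
$O(\sqrt\eta)$, and $\sqrt\eta/|\kappa|=O(n^{-1/2})$. Hence the gradient with
respect to all other preactivations has norm $O(1)$.

The derivative in $w_j$ is
\[
 \kappa^{-1}g_j\,\sqrt\eta\,\bigl(\sqrt n\,\sigma(t_0)+O(\sqrt\eta)\bigr)=g_j+o(1).
\]
The other coordinates entering a parameter neuron multiply an input vector of
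norm $O(1)$, so their gradient is $O(\sqrt\eta/|\kappa|)$. The gradient in all
remaining coordinates is $O(\sqrt{\eta n})$. Thus $|\nabla_uf|=o(1)$.

Apply Lemma~\ref{lem:stab} to $h+F$, taking $\delta$ small and then $n$ large.
\qed

\subsection{Proof of Approximation at Bounded Cost}\label{app:cost}

Since $\sigma$ is not affine, some second difference
$\phi(t)=\sigma(t+t_1)-2\sigma(t)+\sigma(t-t_1)$ is not identically zero. It is
bounded and continuous. It is integrable because $\sigma'$ has bounded
variation. Choose a real Schwartz function $\psi$ with
$\widehat\psi\in C_c^\infty(\RR\setminus\{0\})$ and
$\int_0^\infty\widehat\phi(\omega)\widehat\psi(\omega)\,\omega^{-1}\dd\omega=1$.
Put $\psi_a(t)=a\psi(at)$.

For $g_0\in C_c^\infty(\RR)$, Fourier inversion gives Calder\'on's formula
\[
 g_0(t)=\int_0^\infty\!\!\int_\RR(g_0*\psi_a)(b)\,\phi\bigl(a(t-b)\bigr)\dd b\dd a.
\]
This is a one-dimensional ridgelet reconstruction, as in \citet{Sonoda}. Since
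$\psi$ is the third derivative of a Schwartz function,
$\|g_0*\psi_a\|_{L^1}=O((1+a)^{-3})$. The representing measure thus has finite
mass and a finite first moment in $a$. Truncating and discretizing it
approximates $g_0$, uniformly on any compact set, by sums
$\sum_jc_j\sigma(a_jt-b_j)$ with $\sum_j|c_j||a_j|\le C(g_0)$.

By a periodic partition of unity, $\cos t=\sum_{k\in\mathbb Z}g_0(t-2\pi k)$ for
one fixed $g_0$. On an interval of length $\ell$, the cosine can therefore be
approximated at cost $O(1+\ell)$. As $z$ ranges over $[-R,R]^d$, the argument of
$\cos(\xi\cdot z+\vartheta)$ ranges over an interval of length $2R\|\xi\|_1$.
The cost of this function is at most a constant times
$(1+2R\|\xi\|_1)|\xi|$, hence at most $C_R(1+\|\xi\|_1)^2$. Truncate the series
for $g$ and add the costs. \qed

\subsection{Proof of Universality at Depth Three}\label{app:three}

By Lemma~\ref{lem:stab}, assume that $F$ is a trigonometric polynomial. In
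Steps~1 and~2, the letter $C$ and all implied constants depend only on
$\sigma,X,F,T$. In particular they do not depend on the numbers
$\alpha,\delta\in(0,1]$, which are chosen below.

\subsubsection*{Step 1: Features}

The function $1/\Gamma$ on $X\times X$ extends to a smooth function on
$\RR^{2m}$ that is periodic with a large period. Expand it in products of sines
and cosines, and divide each coefficient between the two factors by taking the
square root of its modulus. The coefficients decay faster than any power, so
\[
 \frac1{\Gamma(x,x')}=\sum_{l\ge1}\chi_l(x)\zeta_l(x')\quad\text{on }X\times X,
 \qquad\sum_l\bigl(\|\chi_l\|_*+\|\zeta_l\|_*\bigr)\le C.
\]
Keep the first $n$ terms, forming $\chi,\zeta:\RR^m\to\RR^n$, with $n$ so large
that
\begin{equation}\label{eq:factor}
 |\Gamma(x,x')\,\chi(x)\cdot\zeta(x')-1|\le\delta\quad\text{on }X\times X.
\end{equation}
Fix $R$, independent of $n$, such that $X\subset[-R,R]^m$ and
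\[
 R\ge1+T\,\sup_{X\times X}|\Gamma|\;\sup|\zeta|\;\sup|\nabla F|.
\]
For $y=(y_1,\dots,y_n)\in(\RR^p)^n$ put
\[
 \hw(y,x)=\sum_l\chi_l(x)y_l,\qquad v(y,x)=\hw(y,x)+\alpha\sum_l\zeta_l(x)y_l.
\]

On $[-R,R]$ the identity agrees with a fixed smooth periodic function. Hence, on
$[-R,R]^{np+m}$, each component of $v$ agrees with a function of $(y,x)$ whose
norm $\|\cdot\|_*$ is at most $C$. Since $\|e^{ig}\|_*\le e^{\|g\|_*}$ and $F$
is a trigonometric polynomial, the same is true of each component of
$\nabla F(v(y,x),x)$.

We claim that there are $N$, $\lambda>0$, and matrices $Q\in\RR^{N\times np}$,
$A^0\in\RR^{N\times(m+1)}$ and $W\in\RR^{p\times N}$ such that
\begin{gather}
 |W\sigma(Qy+A^0\tx)-\nabla F(v(y,x),x)|\le\delta
 \qquad(|y|\le R,\ x\in X),\label{eq:features}\\
 Q^\top Q=\lambda I,\qquad\lambda|W|^2\le C.\label{eq:balance}
\end{gather}
Lemma~\ref{lem:cost} gives \eqref{eq:features} with
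$S:=\sum_k|W_k||Q_k|\le C$, where $W_k$ are the columns of $W$ and $Q_k$ the rows
of $Q$. Starting from accuracy $\delta/2$ and perturbing slightly, we may assume
that none of them is zero.

Replace neuron $k$ by $\lceil J|W_k|/|Q_k|\rceil$ copies that share its output
weight equally. The function is unchanged. For large $J$ the new matrices
satisfy $|W|^2\le S/J$ and $|Q|^2\le2JS=:\lambda$. Finally, append to $Q$ the
rows of $(\lambda I-Q^\top Q)^{1/2}$, with zero rows in $A^0$ and zero columns in
$W$. This gives \eqref{eq:balance}.

\subsubsection*{Step 2: An intermediate model}

Consider parameters $c\in\RR^p$ and $A\in\RR^{N\times(m+1)}$. Both start at
zero, and their learning rates are $1$ and $\eta_1:=\lambda/\alpha$. For $x\in X$
put
\[
 z=A\tx,\qquad y=\lambda^{-1}Q^\top z,\qquad g=W\sigma(A^0\tx+z),
\]
and evaluate $\hw$ and $v$ at $(y,x)$. Define
\[
 M(c,A;x):=F(v,x)+(c-\hw)\cdot g.
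\]
We show that $d_T(M,F)=O(\alpha)$ when $\alpha$ is small and $\delta$ is small
enough in terms of $\alpha$.

Write $d=c-\hw$ and $\gamma=g-\nabla F(v,x)$. Differentiation gives
\begin{equation}\label{eq:gradM}
\begin{gathered}
 \partial_cM=g,\qquad
 \eta_1\partial_zM=Q\bigl(\zeta(x)\otimes\nabla F(v,x)\bigr)+e,\\
 e:=-\alpha^{-1}Q\bigl(\chi(x)\otimes\gamma\bigr)
 +\lambda\alpha^{-1}\diag\bigl(\sigma'(A^0\tx+z)\bigr)W^\top d.
\end{gathered}
\end{equation}
Measure the defect by
\[
 E:=\sup_{x\in X}\bigl(|d|+\lambda^{-1/2}|z-Qy|\bigr),
\]
which is initially zero. Suppose that $|y|\le R$ on $X$. By \eqref{eq:features}
and \eqref{eq:balance},
\begin{equation}\label{eq:errors}
 |\gamma|\le\delta+C|W|\,|z-Qy|\le\delta+CE,\qquad
 \lambda^{-1/2}|e|\le C\alpha^{-1}(\delta+E).
\end{equation}

A step with measure $\mu_t$ produces the increments
\[
 \Delta c=\int g(x')\dd\mu_t(x'),\qquad
 \Delta z(x)=\int\Gamma(x,x')\,\eta_1\partial_zM(x')\dd\mu_t(x').
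\]
The quantities $y$, $z-Qy$ and $d$ are linear in $(c,A)$, so their increments
follow exactly from these. Put $\omega:=\alpha^{-1}(\delta+E)\|\mu_t\|$. From
\eqref{eq:gradM} and \eqref{eq:errors},
\begin{equation}\label{eq:dy}
 \Delta y(x)=\int\Gamma(x,x')\,\zeta(x')\otimes\nabla F(v(x'),x')\dd\mu_t(x')
 +O(\omega).
\end{equation}
The vector $z-Qy$ is the orthogonal projection of $z$ onto the complement of the
range of $Q$. Only $e$ contributes to its increment, so
$\lambda^{-1/2}|\Delta(z-Qy)|=O(\omega)$. Contracting \eqref{eq:dy} with
$\chi(x)$ and using \eqref{eq:factor} gives
\[
 \Delta\hw(x)=\int\nabla F(v(x'),x')\dd\mu_t(x')+O(\omega)=\Delta c+O(\omega).
\]
Consequently
\[
 \delta+E_t\le(1+C\alpha^{-1}\|\mu_t\|)(\delta+E_{t-1}),
 \qquad\text{and hence}\qquad\delta+E_t\le\delta e^{CT/\alpha}.
\]

Choose $\delta=\alpha^2e^{-CT/\alpha}$. This is possible because $C$ does not
depend on $\delta$. The error terms in \eqref{eq:dy} then sum to $O(\alpha)$,
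and the main terms sum to at most $R-1$ in norm. For small $\alpha$, the
assumption $|y|\le R$ therefore persists by induction.

Along every stream of budget $T$ we now have
\[
 v=c+O(\alpha),\qquad g=\nabla F(c,x)+O(\alpha),\qquad M=F(c,x)+O(\alpha).
\]
The Gronwall estimate of Appendix~\ref{app:stab} gives $c_t=w_t+O(\alpha)$, where
$w_t$ are the iterates of $F$. By \eqref{eq:gradM}, the normalized gradient in
$A$ has norm
\[
 \sqrt{\eta_1}\,|\partial_zM|\,|\tx|=O\bigl(\sqrt{\lambda/\eta_1}\bigr)
 =O(\sqrt\alpha),
\]
so it contributes $O(\alpha)$ to the kernel. This proves $d_T(M,F)=O(\alpha)$.

\subsubsection*{Step 3: Realization by a network}

Fix $\alpha$, and with it $M$. Its gradient is locally Lipschitz, and by Step~2
its normalized iterates stay in a ball of some radius $r$. It suffices to verify
the hypothesis of Lemma~\ref{lem:stab} for $h+M$ with arbitrarily small error.
Note that $M(0,0;\cdot)=0$.

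Put $s=\sigma((A^0+A)\tx)$ and $s'=\sigma(x)$, coordinatewise. Because
$\sigma^{-1}$ is $C^1$, both $x=\sigma^{-1}(s')$ and $z=\sigma^{-1}(s)-A^0\tx$
are $C^1$ functions of $(s,s')$ on the open set $\sigma(\RR)^{N+m}$. Hence
\[
 M=B(s,s')+c\cdot Ws,\qquad B:=F(v,x)-\hw\cdot Ws,
\]
with $B$ of class $C^1$. On the ball of radius $r+1$, the pair $(s,s')$ ranges
over a compact subset of this open set. By Lemma~\ref{lem:c1}, choose a
depth-two network $G$ that is $C^1$-close to $B$ on a neighborhood of that
subset. Let $t_0$ be the zero of $\sigma$.

The network consists of the following parts.
\begin{enumerate}
\item The first layer has rate $\eta_1$. It contains the $N$ neurons $s$, with
initial weights $A^0$, and the $m$ neurons $s'$.
\item The second layer contains the neurons of $G$, with their output weights.
For each $j\le p$ it also contains $n_2$ copies of
$\sigma(t_0+\kappa(Ws)_j)$, with initial output weight zero.
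\item A fixed depth-three network for
$h(x)-G(\sigma(A^0\tx),\sigma(x))$ is added in parallel.
\item Each first-layer neuron other than those of $s$ is replaced by $n_1$
copies that share its outgoing weights equally.
\end{enumerate}
All remaining connections start at zero. The initial function is exactly $h$.
The function subtracted in item~3 is uniformly small on $X$, since
$M(0,0;\cdot)=0$.

Set $\eta_3:=(n_2\kappa^2\sigma'(t_0)^2)^{-1}$. Let $c_j$ be the component along
$n_2^{-1/2}\mathbf 1$ of the normalized output weights of the $j$th group in
item~2. Collect all normalized coordinates other than $c$ and $A/\sqrt{\eta_1}$
into $u$, and let $|u|\le1$.

First suppose that $\eta_2=0$. The copies in each second-layer group then agree,
so the other components of their output weights have no effect and have zero
gradient. These groups contribute
\[
 \sum_jc_j\,\frac{\sigma(t_0+\kappa(Ws)_j)}{\kappa\sigma'(t_0)},
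\]
which tends to $c\cdot Ws$ in $C^1$ as $\kappa\to0$. The average output of each
group of $n_1$ first-layer copies changes by $O(n_1^{-1/2})$, and the gradient in
their weights has norm $O(n_1^{-1/2})$. The remaining output weights are fixed in
number. They change by $O(\sqrt{\eta_3})$, and their normalized gradient is
$O(\sqrt{\eta_3})$.

Choose $G$ accurate, then $\kappa$ small, then $n_1$ and $n_2$ large. The
hypothesis of Lemma~\ref{lem:stab} then holds with any prescribed error. For
these fixed widths, the network and its normalized gradient depend continuously
on $\sqrt{\eta_2}\ge0$, uniformly on the compact region considered. The
hypothesis therefore still holds, with twice the error, for some $\eta_2>0$.
\qed

\section{Proofs of the Obstructions}

\subsection{Proof of the Obstruction at Depth Two}\label{app:two}

A standard activation is monotone on each of finitely many intervals, so it
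changes sign at most $k_0$ times for some $k_0$. Take $k=k_0+2$ points $x_i$, in
order, on a segment parallel to the first coordinate axis. Let $t_i$ be their
first coordinates, and put $\psi(x_i)=(-1)^i$.

Each normalized parameter gives a vector $v\in\RR^k$, formed by the derivatives
of $f(x_1),\dots,f(x_k)$ with respect to it. The kernel matrix is
$K=\sum_vvv^\top$. We claim that
\begin{equation}\label{eq:coercive}
 \sum_v\dist(v,\RR\psi)^2\ge c_0\sum_v|v|^2
\end{equation}
for some $c_0>0$ independent of the network.

The vector of an output weight is a multiple of $(\sigma(a\cdot x_i-b))_i$, whose
signs do not strictly alternate. Vectors without strict alternation form a
closed cone that meets $\RR\psi$ only at zero. By compactness they satisfy
\eqref{eq:coercive} individually.

The parameters of one hidden neuron give the $m+1$ coordinates of
$(\xi_i\tx_i)_i$, for some $\xi\in\RR^k$. Among them are $-\xi$ and
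$(t_i\xi_i)_i$. Both lie in $\RR\psi$ only if $\xi=0$. The left side of
\eqref{eq:coercive} for this group is thus a positive definite quadratic form in
$\xi$, which proves the claim.

Let $P$ be the orthogonal projection onto $\psi^\perp$. Then
\eqref{eq:coercive} reads $\tr(PK)\ge c_0\tr K$. This fails for all $K$ near the
target kernel $\psi\psi^\top$. \qed

\subsection{Proof of Bounded Interference}\label{app:sign}

Replacing $\sigma(t)$ by $-\sigma(t)$ or $\sigma(-t)$ amounts to changing the
signs of some weights. We may therefore assume $\sigma\ge0$ and $\sigma'\ge0$.
Write
\begin{equation}\label{eq:three}
 f(x)=\sum_jc_j\sigma(h_j(x)),\qquad h_j(x)=W_j\cdot\phi(x),\qquad
 \phi(x)=(\sigma(A^1\tx),-1).
\end{equation}
The two upper layers contribute
\[
 \eta_3\sum_j\sigma(h_j(x))\sigma(h_j(x'))
 +\eta_2\,\phi(x)\cdot\phi(x')\sum_jc_j^2\sigma'(h_j(x))\sigma'(h_j(x'))\ge0
\]
to $K(x,x')$. The normalized first-layer gradient has the form
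$b(x)\otimes\tx$, with $|b(x)|^2|\tx|^2\le K(x,x)$. Its contribution is
$(b(x)\cdot b(x'))(\tx\cdot\tx')$, and Cauchy--Schwarz gives
\eqref{eq:interference}.

If $\Gamma(x,x')=0$, a step $r\delta_x$ leaves $\phi(x')$ unchanged. For $r>0$ we
have $\Delta c_j\ge0$ and $c_j\Delta h_j(x')\ge0$. With all preactivations
evaluated at $x'$, it follows that
\[
 \Delta f(x')=\sum_j\Delta c_j\,\sigma(h_j+\Delta h_j)
 +\sum_jc_j\bigl(\sigma(h_j+\Delta h_j)-\sigma(h_j)\bigr)\ge0.
\]
\qed

\subsection{Proof of the Obstruction from Orthogonal Inputs}\label{app:orth}

We begin with a fact about the activation. Here $\Var$ denotes total variation.

\begin{lemma}[Passage between flat levels]\label{lem:plateau}
For a standard $\sigma$ there is a finite set $H_\sigma\subset(0,\infty)$ with
the following property. Suppose that $a_n<b_n$, that
$\Delta_n:=|\sigma(b_n)-\sigma(a_n)|>0$, and that
\[
 \Var(\sigma;[a_n,b_n])=O(\Delta_n),\qquad
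 (b_n-a_n)\max\{|\sigma'(a_n)|,|\sigma'(b_n)|\}=o(\Delta_n).
\]
Then a subsequence of $(\Delta_n)$ converges to an element of $H_\sigma$.
\end{lemma}
\begin{proof}
Add finitely many breakpoints so that $|\sigma'|$ is monotone on each piece. Let
$V$ consist of the values of $\sigma$ at the breakpoints, its finite limits at
$\pm\infty$, and its values at zeros of $\sigma'$. The zeros in one piece form an
interval, on which $\sigma$ is constant. Hence $V$ is finite. Put
$H_\sigma:=\{|v-v'|:v,v'\in V,\ v\ne v'\}$.

Since $\sigma$ is Lipschitz, the hypothesis gives
$\sigma'(a_n),\sigma'(b_n)\to0$. Pass to a subsequence along which $a_n$ and
$b_n$ converge in $[-\infty,\infty]$. By Definition~\ref{def:act}, $\sigma(a_n)$
and $\sigma(b_n)$ converge to elements of $V$. It remains to bound $\Delta_n$
from below.

For large $n$ there is $t_n\in(a_n,b_n)$, not a breakpoint, with
\[
 |\sigma'(t_n)|\ge\frac{\Delta_n}{b_n-a_n}>\max\{|\sigma'(a_n)|,|\sigma'(b_n)|\}.
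\]
Move from $t_n$, inside its piece, in a direction in which $|\sigma'|$ does not
decrease. We cannot meet $a_n$ or $b_n$ in the interior of the piece. So we reach
a breakpoint in $[a_n,b_n]$ at which the one-sided limit of $|\sigma'|$ is some
$\kappa>0$.

Along a subsequence the breakpoint and the side are fixed. On that side there is
a fixed adjacent open interval $I$ on which $|\sigma'|\ge\kappa/2$. This interval
meets $(a_n,b_n)$, and for large $n$ it contains neither endpoint. Hence
$I\subset(a_n,b_n)$ and $\Var(\sigma;[a_n,b_n])\ge\kappa|I|/2$. This bounds
$\Delta_n$ from below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
Let $E_\sigma$ be the set of ratios of two elements of $H_\sigma$. Suppose that
there are depth-three networks with $d_1(f,F)\le\eps$ for a sequence
$\eps\to0$. We use the notation \eqref{eq:three}. Implied constants depend only
on $\rho$.

\emph{A path in parameter space.} Train with $k$ steps $k^{-1}\delta_{x_0}$,
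where $k$ is as large as we please. Join the iterates by segments to obtain a
path indexed by $t\in[0,1]$. Every point of the path is reached by a stream whose
last step has been shortened. The target has $w=t$ under that stream.

Comparing kernels and predictions, we find that the squared normalized speed of
the path is at most $1+\eps$, and that for $a=1,2$,
\begin{equation}\label{eq:path}
\begin{gathered}
 |\nabla f(x_a)|=O(1),\qquad
 |\nabla f(x_2)-\rho\nabla f(x_1)|^2=O(\eps)\qquad(0\le t\le1),\\
 |\nabla f(x_a)|^2\le\eps\quad(t=0,1),\qquad
 \Delta f(x_1)\ge1-2\eps.
\end{gathered}
\end{equation}
Here $\Delta$ denotes the change from $t=0$ to $t=1$. The rows of $A^1$ move
along $\tx_0$, so the vectors $\phi_a:=\phi(x_a)$ are constant along the path for
$a=1,2$.

\emph{Selecting one neuron.} Let $\nu_j(t)$ be the normalized speed of
$(c_j,W_j)$. Put $q_{ja}:=c_j\sigma(h_j(x_a))$, and let
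\[
 g_{ja}:=\bigl(\sqrt{\eta_3}\,\sigma(h_j(x_a)),\
 \sqrt{\eta_2}\,c_j\sigma'(h_j(x_a))\,\phi_a\bigr)
\]
be the corresponding block of $\nabla f(x_a)$. Since $\phi_a$ is constant,
$\dot q_{ja}$ is almost everywhere the inner product of $g_{ja}$ with the
normalized velocity of that block. Kinks cause no exception, because a Lipschitz
function has derivative zero almost everywhere on each level set. Define
\begin{gather*}
 D_j:=\Delta q_{j1},\qquad
 S_j:=\int_0^1\bigl(\nu_j^2+|g_{j1}|^2+|g_{j2}|^2\bigr)\dd t,\\
 e_j:=\int_0^1|g_{j2}-\rho g_{j1}|^2\dd t
 +\sum_{a=1,2}\bigl(|g_{ja}(0)|^2+|g_{ja}(1)|^2\bigr).
\end{gather*}
By \eqref{eq:path}, for small $\eps$ we have $\sum_jD_j>1/2$ and
$\sum_j(S_j+e_j/\eps)\le C$. Hence some $j$ satisfies
$D_j>(S_j+e_j/\eps)/(2C)$. Fix this neuron and drop its index. Then
\[
 D>0,\qquad S=O(D),\qquad e=O(\eps D),\qquad\sqrt{eS}=o(D).
\]

\emph{Its output weight is nearly constant.} Write $h_a=h(x_a)$ and
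$s_a=\sigma(h_a)$, and put $\bar c=\max_t|c(t)|$. We have
$\Var c\le\sqrt{\eta_3S}$, and $|s_a|\le\sqrt{e/\eta_3}$ at both ends of the
path. Thus $D=\Delta(cs_1)\le2\bar c\sqrt{e/\eta_3}$. Eliminating $\eta_3$ gives
\[
 \Var c\le2\bar c\,\sqrt{eS}/D=o(\bar c).
\]
In particular, $|c(t)|=(1+o(1))\bar c>0$ uniformly in $t$.

\emph{The ratio of its changes.} Cauchy--Schwarz gives
$|\Delta q_2-\rho D|\le\sqrt{eS}$. Moreover
$|\Delta q_a-c(0)\Delta s_a|=|\Delta c|\,|s_a(1)|\le\sqrt{eS}$. Therefore
\begin{equation}\label{eq:ratio}
 |\Delta s_1|=(1+o(1))\frac D{\bar c},\qquad
 |\Delta s_2|=(\rho+o(1))\frac D{\bar c}.
\end{equation}

\emph{Both changes join flat levels.} The second component of $g_a$ gives
$|c\,\dot s_a|\le|g_a|\nu$. Hence $\Var s_a=O(D/\bar c)=O(|\Delta s_a|)$. This
also bounds the variation of $\sigma$ between $h_a(0)$ and $h_a(1)$. Furthermore,
\[
 |\Delta h_a|\le\sqrt{\eta_2}\,|\phi_a|\sqrt S,\qquad
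 |\sigma'(h_a(t))|\le\frac{\sqrt e}{\sqrt{\eta_2}\,|\phi_a|\,|c(t)|}
 \quad(t=0,1).
\]
The product of these two bounds is $o(D/\bar c)=o(|\Delta s_a|)$.

Lemma~\ref{lem:plateau} therefore applies for $a=1$ and for $a=2$. Along a
subsequence, both $|\Delta s_1|$ and $|\Delta s_2|$ converge to elements of
$H_\sigma$. By \eqref{eq:ratio} we obtain $\rho\in E_\sigma$, a contradiction.
\end{proof}

\section{Proofs for the Further Developments}

\subsection{Proof of Corollary~\ref{cor:sgd}}\label{app:sgd}

By Lemma~\ref{lem:c1} and the maps $\iota_\kappa$, depth-four networks
approximate $h$ uniformly on $X$. For any $T>0$ and $\delta\in(0,1]$,
Theorem~\ref{thm:four} therefore gives a network with $d_T(f,h+F)\le\delta$. It
can be taken null if $h=0$.

Let $B=\sup|\nabla F|$, and let $b_t$ be the budget used in the first $t$ steps
of training either model. As long as $b_{t-1}\le T$, the predictions after step
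$t-1$ are bounded by $\|h\|_\infty+1+Bb_{t-1}$. Hence
\[
 b_t\le b_{t-1}+\Lambda\tau_t\,(2+\|h\|_\infty+Bb_{t-1}).
\]
Gronwall's inequality gives a $T$, depending only on
$\Lambda,\tau,B,\|h\|_\infty$, that is never exceeded. Fix this $T$.

Let $w_t$ be the iterates of $h+F$ under its own training. Let $w_t'$ be its
iterates under the stream generated by the network. The predictions of the
network are within $\delta$ of $h+F(w_t',\cdot)$. Therefore
\[
 |w_t'-w_t|\le(1+C\tau_t)\,|w'_{t-1}-w_{t-1}|+C\tau_t\delta,
\]
with $C$ independent of the network. The two sequences of predictions thus
differ by $O(\delta)$. \qed

\subsection{Proof of Corollary~\ref{cor:rule}}\label{app:rule}

Let $\Phi(x)$ list the monomials of degree at most $2n-1$, and put
$w(D):=\sum_iy_i\Phi(x_i)$. Polynomials of this degree interpolate arbitrary
values at any $2n$ points. Hence $w(D)\ne0$, and $w(D)$ determines $D$ up to
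order. By compactness, $\mathcal A(D)(x)$ is a continuous function of $(w(D),x)$
on a compact set disjoint from $\{w=0\}$.

Approximate this function by a smooth one and use cutoffs in $w$. We obtain a
target $F$ that equals $w\cdot\Phi(x)$ near $w=0$ and satisfies
$|F(w(D),x)-\mathcal A(D)(x)|\le\eps/2$.

For a null network, the first unit step on the square loss is the stream
$\mu_1=\sum_iy_i\delta_{x_i}$. This stream takes the parameter of $F$ to $w(D)$.
Apply Theorem~\ref{thm:four} with $h=0$, $T=\max_{\mathcal D}\sum_i|y_i|$ and
accuracy $\eps/2$. \qed

\end{document}
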